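\documentclass[a4paper]{amsart}
\usepackage[a4paper, total={6.3in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\MP}{\mathrm{MP}}
\newcommand{\SMP}{\mathrm{SMP}}
\newcommand{\st}[1]{\mathbf{#1}}
\newcommand{\tp}[1]{\mathbf{#1}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Port}{\mathrm{Port}}
\newcommand{\side}{\operatorname{side}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title[Reducing Matrix Partitions to One Relation]{Reducing Generalised Matrix Partitions\\ to One Relation of Small Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

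\begin{abstract}
A \emph{Matrix Partition Problem} asks for a homomorphism from a structure whose tuples are all labelled $0$ or $1$ to a fixed target whose tuples are labelled $0$, $1$ or $\star$, where $\star$ accepts both labels. Barsukov and Kant\'e reduced such problems over $p$ relation symbols of maximum arity $r$ to problems over one symbol of arity $r+p-1$, and left open whether directed graphs suffice. We prove that every non-trivial problem with target $\st H$ is P-time equivalent to a problem over one symbol of arity $\max\{2,\kappa(\st H)\}$, where the \emph{clash number} $\kappa(\st H)$ is at most $\min\{r,|H|^2\}$. If $\kappa(\st H)\le 2$, and in particular if all symbols are at most binary, the equivalent problem can be taken to be an $\M$-partition problem on simple undirected graphs, without lists, for a symmetric matrix $\M$ with zero diagonal. Consequently, for $r\ge2$, the existence of a P vs NP-complete dichotomy depends only on the maximum arity $r$ of the signature, and for $r=2$ it is equivalent to the dichotomy for $\M$-partitions of graphs. We do not decide whether these dichotomies hold, nor whether all targets of clash number at least three reduce to graphs.
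\end{abstract}

\maketitle

\section{Introduction}

A class of problems in NP has a \emph{dichotomy} if each of its members is in P or is NP-complete. The class NP has none unless $\mathrm{P}=\mathrm{NP}$~\cite{ladner}. The class of Constraint Satisfaction Problems (CSPs) over finite domains has one, as conjectured by Feder and Vardi~\cite{FV} and proved by Bulatov~\cite{bulatov} and Zhuk~\cite{zhuk}. Long before these proofs, it was known that the signature plays no role in the question, because every CSP is P-time equivalent to a CSP on directed graphs~\cite{FV,BDJN}.

\emph{Matrix partitions} were introduced by Feder, Hell, Klein and Motwani~\cite{FHKM}. For a fixed symmetric matrix $\M$ over $\{0,1,\star\}$, one has to distribute the vertices of a graph among parts indexed by the rows of $\M$. An entry $0$ forbids edges between the corresponding parts, an entry $1$ forbids non-edges, and an entry $\star$ forbids nothing. Whether these problems have a dichotomy is an open question, see the survey~\cite{hell}. Feder and Hell~\cite{FH} proved that each list version is NP-complete or solvable in quasi-polynomial time, and that every CSP is equivalent to an $\M$-partition problem; see also~\cite{FHH}. Recently, Barsukov and Guzm\'an-Pro~\cite{BG} classified the sandwich version, in which the input may leave some pairs undecided.

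Barsukov and Kant\'e~\cite{BK} extended matrix partitions to an arbitrary finite signature $\sigma$. They denote the resulting class by $\MP^\sigma$, and by $\MP$ in the case of directed graphs. They gave a deterministic proof that $\star$-labels can be removed from the input, which Hell and Ne\v set\v ril~\cite{HN} had done for graphs by a probabilistic argument. They then proved that $p$ symbols of maximum arity $r$ can be replaced by one symbol of arity $r+p-1$~\cite[Section~5.2]{BK}. They left open whether $\MP^\sigma$ is P-time equivalent to $\MP$, and gave evidence that the gadgets used for CSPs cannot show this. Since their arity grows with $p$, the question remained open even for two binary symbols, or for a binary symbol and a unary one.

We remove the dependence on $p$, and we replace $r$ by a parameter of the target $\st H$ that can be much smaller. This is the \emph{clash number} $\kappa(\st H)$, which is at most $\min\{r,|H|^2\}$. Call a problem \emph{non-trivial} if it has both positive and negative instances. Theorem~\ref{thm:main} states that every non-trivial Matrix Partition Problem with target $\st H$ is P-time equivalent to a problem over one symbol of arity $\max\{2,\kappa(\st H)\}$. When $\kappa(\st H)\le2$, the equivalent problem is an $\M$-partition problem in the original sense, on simple undirected graphs, and the diagonal of $\M$ is zero. This answers the question of~\cite{BK} positively for all signatures of maximum arity two, and for all targets of clash number at most two over any signature. The theorem of Feder and Hell on CSPs is the case $\kappa(\st H)=0$. For $\kappa(\st H)\ge3$ we do not reach graphs, and the question stays open.

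It follows that two signatures with the same maximum arity $r\ge2$ agree on having a dichotomy. It also follows that a dichotomy for symmetric matrices with zero diagonal would give one for all matrices, both on graphs and on digraphs. It would give one for list partitions as well, provided that the diagonal of the matrix does not contain all three symbols $0$, $1$ and $\star$.

The difficulty in such reductions is that every tuple of an input must carry a label. A standard way to merge several relations is to represent each element by several \emph{ports} and to place each relation on its own ports, see for instance~\cite{reiter}. An arbitrary input of the new problem may then lack some ports. It would encode a structure with unlabelled tuples, and allowing such inputs can turn a tractable problem into an NP-complete one. We therefore add an \emph{escape value} for each kind of port. It satisfies all the original constraints, but is available only to an element that lacks this kind of port. Incomplete elements can thus be discarded, and the remaining ones form a fully labelled structure. A similar device lets us distinguish the kinds of ports by a rigid graph, even though an input need not contain this graph. Finally, we go below the arity $r$ by showing that it is enough to require labels on tuples with at most $\max\{2,\kappa(\st H)\}$ distinct entries.

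\medskip

{\bf Outline.} Section~\ref{sec:prelim} contains the definitions. In Section~\ref{sec:star}, we recall how $\star$-labels are removed from an input, and we deal with unary symbols. The main theorem is proved in Section~\ref{sec:arity}, and its consequences for dichotomies are derived in Section~\ref{sec:dichotomy}.

\section{Preliminaries}\label{sec:prelim}

We mostly follow the notation of~\cite{BK}. We write $[n]$ for $\{1,\dots,n\}$ and $x_i$ for the $i$-th entry of a tuple $\tp x$. Maps are applied to tuples entry by entry. A \emph{signature} is a finite set of symbols, each with a positive arity.

The \emph{labels} $0,1,\star$ are partially ordered by $0\preceq\star$ and $1\preceq\star$. Every non-empty set of labels has a join, which is below a label $v$ if and only if every member of the set is below $v$. If $w\preceq v$ and $v\in\{0,1\}$, then $w=v$. In particular, no label is below both $0$ and $1$.

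\begin{definition}[Matrix Partition Problems]
A \emph{$(\star,\sigma)$-structure} $\st G$ consists of a finite non-empty set $G$ and a map $R^{\st G}\colon G^r\to\{0,1,\star\}$ for each $R\in\sigma$ of arity $r$. It is a \emph{$(01,\sigma)$-structure} if the label $\star$ does not occur. A \emph{homomorphism} $h\colon\st G\to\st H$ is a map $G\to H$ such that $R^{\st G}(\tp x)\preceq R^{\st H}(h(\tp x))$ for all $R$ and $\tp x$.

For a fixed $(\star,\sigma)$-structure $\st H$, called the \emph{target}, $\MP^\sigma_\star(\st H)$ is the problem of deciding whether a given $(\star,\sigma)$-structure has a homomorphism to $\st H$. Its restriction to $(01,\sigma)$-structures is $\MP^\sigma(\st H)$. The class of all problems $\MP^\sigma(\st H)$ is denoted by $\MP^\sigma$.
\end{definition}

The substructure of $\st G$ induced by $X\subseteq G$ is $\st G[X]$. Let $\gamma_k$ be the signature with one symbol $Q$ of arity $k$, so that $\MP=\MP^{\gamma_2}$. A structure with one binary symbol is a \emph{$\star$-graph}; it is the same thing as a square matrix over $\{0,1,\star\}$. We call it \emph{plain} if this matrix is symmetric and has zero diagonal.

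Let $\M$ be an $m\times m$ matrix over $\{0,1,\star\}$, and label the arcs of a loopless digraph by $1$ and its non-arcs by $0$. An \emph{$\M$-partition} is a map $h$ from the vertices to $[m]$ such that, for all \emph{distinct} vertices $x$ and $y$, the label of $(x,y)$ is below $\M[h(x),h(y)]$. This defines the \emph{$\M$-partition problem on digraphs}. For symmetric $\M$, its restriction to simple undirected graphs is the \emph{$\M$-partition problem on graphs}. In the \emph{list} versions, each vertex comes with a set of allowed images. If the diagonal of $\M$ is zero, then the $\M$-partitions are exactly the homomorphisms to $\M$, all loops of the input being labelled $0$.

All reductions are polynomial-time many-one reductions, and two problems are \emph{P-time equivalent} if each reduces to the other. When a reduction \emph{accepts} or \emph{rejects}, it outputs a fixed positive or negative instance. Every problem above has a positive instance, so it is non-trivial as soon as it has a negative one.

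\begin{definition}[Clash number]
Let $\st H$ be a $(\star,\sigma)$-structure. A set $B\subseteq H^2$ is a \emph{clash} if there are $R\in\sigma$ and tuples $\tp a,\tp b$ such that
\[
(a_i,b_i)\in B\ \text{ for all } i,\qquad\text{and}\qquad\{R^{\st H}(\tp a),R^{\st H}(\tp b)\}=\{0,1\}.
\]
We call $(R,\tp a,\tp b)$ a \emph{witness} of $B$. The \emph{clash number} $\kappa(\st H)$ is the largest size of an inclusion-minimal clash, or $0$ if there is no clash.
\end{definition}

A minimal clash consists exactly of the pairs $(a_i,b_i)$ of any of its witnesses. This gives the following bound.

\begin{observation}\label{obs:kappa}
If all arities in $\sigma$ are at most $r$, then $\kappa(\st H)\le\min\{r,|H|^2\}$.
\end{observation}

\begin{example}
A CSP becomes a Matrix Partition Problem if the tuples in the relations of its template are labelled $\star$ and all other tuples are labelled $0$. Such a target has clash number $0$. Next, suppose that $1$ occurs only on constant tuples, and $0$ only on tuples with at most two distinct entries. Then the clash number is at most $2$, whatever the arities. On the other hand, take one $r$-ary symbol on $[2r]$ with label $0$ on $(1,\dots,r)$, label $1$ on $(r+1,\dots,2r)$, and $\star$ elsewhere. This target has clash number $r$.
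\end{example}

\section{Equivalence between $01$-inputs and $\star$-inputs}\label{sec:star}

The next lemma is the Hadamard construction of~\cite[Section~4]{BK}. We include its short proof because we need it to preserve symmetry. The construction reads two entries of a tuple, which explains the assumption on unary symbols.

\begin{lemma}[\cite{BK}]\label{lem:hadamard}
Fix a $(\star,\sigma)$-structure $\st H$. Given a $(\star,\sigma)$-structure $\st G$ in which no unary symbol takes the value $\star$, one can construct in polynomial time a $(01,\sigma)$-structure $\st G'$ such that $\st G\to\st H$ if and only if $\st G'\to\st H$. A binary symbol that is symmetric in $\st G$ is symmetric in $\st G'$, and if $\st G$ is a plain $\star$-graph, then so is $\st G'$.
\end{lemma}

\begin{proof}
Let $m=|H|$ and fix $q=2^n>m^2$. The domain of $\st G'$ is $G\times\mathbb F_2^n$. For a symbol $R$, the tuple $((x_1,j_1),\dots,(x_r,j_r))$ gets the label $R^{\st G}(\tp x)$ if this is not $\star$, and the inner product $\langle j_1,j_2\rangle\in\{0,1\}$ otherwise. The last sentence of the lemma is then immediate. The projection $\st G'\to\st G$ is a homomorphism, which gives one implication.

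Let $h'\colon\st G'\to\st H$ be a homomorphism. For each $x\in G$, choose $h(x)\in H$ and a set $A_x\subseteq\mathbb F_2^n$ of size at least $q/m$ such that $h'(x,j)=h(x)$ for all $j\in A_x$. The map $h$ respects every label other than $\star$. Suppose that $R^{\st G}(\tp x)=\star$. The matrix $W=((-1)^{\langle i,j\rangle})_{i,j}$ satisfies $WW^T=qI$. If it is constant on $A\times B$, then
\[
|A||B|=|\mathbf 1_A^TW\mathbf 1_B|\le\sqrt{q|A||B|},
\]
so $|A||B|\le q$. But $|A_{x_1}||A_{x_2}|\ge q^2/m^2>q$. Hence $h'$ sends both a tuple labelled $0$ and a tuple labelled $1$ to $h(\tp x)$, and $R^{\st H}(h(\tp x))=\star$.
\end{proof}

In the presence of unary symbols, we first modify the target.

\begin{lemma}\label{lem:unary}
If $\MP^\sigma(\st H)$ is non-trivial, then it is P-time equivalent to $\MP^\sigma_\star(\st H^\bullet)$ for some $\st H^\bullet$ with $\kappa(\st H^\bullet)\le\max\{1,\kappa(\st H)\}$.
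\end{lemma}

\begin{proof}
The elements of $\st H^\bullet$ are the pairs $(a,t)$, where $a\in H$ and $t$ assigns to each unary symbol $U$ a label $t(U)\in\{0,1\}$ below $U^{\st H}(a)$. Put $U^{\st H^\bullet}(a,t)=t(U)$. For the other symbols, a tuple has the label of its projection to $H$. This projection is a homomorphism $\st H^\bullet\to\st H$. Conversely, a homomorphism $h$ from a $(01,\sigma)$-structure $\st G$ to $\st H$ lifts to the homomorphism $x\mapsto(h(x),(U^{\st G}(x))_U)$. Thus $\MP^\sigma(\st H)=\MP^\sigma(\st H^\bullet)$. To reduce $\MP_\star^\sigma(\st H^\bullet)$ to this problem, reject if a unary symbol takes the value $\star$ in the input, and apply Lemma~\ref{lem:hadamard} otherwise.

Let $B^\bullet$ be a minimal clash of $\st H^\bullet$ with at least two members. Its witness uses a non-unary symbol, so its projection to $H^2$ is a clash, and contains a minimal clash $B$ of $\st H$. Choose in $B^\bullet$ one preimage of each member of $B$. A tuple whose projection has label $v\in\{0,1\}$ has label $v$ itself, so these preimages form a clash. By minimality, $|B^\bullet|=|B|\le\kappa(\st H)$.
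\end{proof}

\section{Arity Reduction}\label{sec:arity}

This section is devoted to the main result.

\begin{theorem}\label{thm:main}
Let $\st H$ be a $(\star,\sigma)$-structure, let $\Pi$ be $\MP^\sigma(\st H)$ or $\MP^\sigma_\star(\st H)$, and suppose that $\Pi$ is non-trivial. For every $k\ge\max\{2,\kappa(\st H)\}$, there is a $(\star,\gamma_k)$-structure $\st K$ with the following properties.
\begin{enumerate}
\item The problems $\Pi$, $\MP^{\gamma_k}(\st K)$ and $\MP_\star^{\gamma_k}(\st K)$ are P-time equivalent.
\item If $k=2$, then the matrix $\M$ of $\st K$ is symmetric with zero diagonal, and $\Pi$ is P-time equivalent to the $\M$-partition problem on graphs and to the $\M$-partition problem on digraphs.
\end{enumerate}
\end{theorem}

The proof has three steps. We first arrange that every symbol of arity other than $k$ behaves like a CSP relation. We then merge all symbols into one, at the price of prescribing a sort for each element of the input. Finally, we remove the sorts.

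\subsection{From large arities to the clash number}

A target is \emph{$k$-normal} if its signature is partitioned into \emph{dense} symbols, all of arity exactly $k$, and \emph{sparse} symbols, which take only the values $0$ and $\star$ in the target. For a sparse symbol, an input label $0$ imposes nothing, and any other label requires the image to be labelled $\star$.

\begin{proposition}\label{prop:normal}
If $k\ge\max\{2,\kappa(\st H)\}$, then $\MP^\sigma_\star(\st H)$ is P-time equivalent to $\MP_\star^{\sigma'}(\st H')$ for some $k$-normal target $\st H'$.
\end{proposition}

For a $k$-tuple $\tp x$ and a map $\iota\colon[r]\to[k]$, write $\tp x_\iota=(x_{\iota(1)},\dots,x_{\iota(r)})$. The structure $\st H'$ has domain $H$. Each $R\in\sigma$ of arity $r$ contributes the following symbols to $\sigma'$.
\begin{itemize}
\item For each $\iota\colon[r]\to[k]$, there is a dense symbol $R_\iota$, with $R_\iota^{\st H'}(\tp a)=R^{\st H}(\tp a_\iota)$.
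\item If $r>k$, then for each $v\in\{0,1\}$ there is a sparse symbol $R_v$ of arity $r$. Its value on $\tp a$ is $\star$ if $v\preceq R^{\st H}(\tp a)$, and $0$ otherwise.
\end{itemize}
An input over $\sigma'$ need not prescribe an $R$-label for a tuple with more than $k$ distinct entries. The next lemma supplies a harmless one.

\begin{lemma}\label{lem:completion}
Let $k\ge\max\{2,\kappa(\st H)\}$, let $\st G'$ be a $(\star,\sigma')$-structure, and let $R\in\sigma$ have arity $r$. Let $\tp y$ be an $r$-tuple of elements of $\st G'$ and let $Y$ be the set of its entries. There is $c(R,\tp y)\in\{0,1\}$ such that $c(R,\tp y)\preceq R^{\st H}(f(\tp y))$ for every homomorphism $f\colon\st G'[Y]\to\st H'$.
\end{lemma}

\begin{proof}
Otherwise, there are homomorphisms $f,g\colon\st G'[Y]\to\st H'$ with $R^{\st H}(f(\tp y))=0$ and $R^{\st H}(g(\tp y))=1$. The set $\{(f(y),g(y))\mid y\in Y\}$ is then a clash. Let $B$ be a minimal clash contained in it, with witness $(S,\tp a,\tp b)$. Since $|B|\le k$, there is $\tp x\in Y^k$ such that $B=\{(f(x_j),g(x_j))\mid j\in[k]\}$. Hence there is a map $\iota$ with $f(\tp x_\iota)=\tp a$ and $g(\tp x_\iota)=\tp b$. The label $S_\iota^{\st G'}(\tp x)$ is therefore below both $S^{\st H}(\tp a)$ and $S^{\st H}(\tp b)$. These two labels are $0$ and $1$, a contradiction.
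\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Both reductions keep the domain of the input and its set of homomorphisms.

Given $\st G$ over $\sigma$, define $\st G'$ by $R_\iota^{\st G'}(\tp x)=R^{\st G}(\tp x_\iota)$, and let $R_v^{\st G'}(\tp y)$ be $1$ if $v\preceq R^{\st G}(\tp y)$ and $0$ otherwise. Every homomorphism $\st G\to\st H$ is a homomorphism $\st G'\to\st H'$. The converse holds for symbols of arity $r\le k$ because every $r$-tuple has the form $\tp x_\iota$. It holds for $r>k$ because $R^{\st G}(\tp y)$ is the join of the labels $v\in\{0,1\}$ below it.

Given an arbitrary $\st G'$ over $\sigma'$, define $R^{\st G}(\tp y)$ as the join of
\begin{enumerate}
\item[(a)] the label $c(R,\tp y)$ from Lemma~\ref{lem:completion};
\item[(b)] all labels $R_\iota^{\st G'}(\tp x)$ with $\tp x_\iota=\tp y$;
\item[(c)] if $R$ has arity greater than $k$, all $v\in\{0,1\}$ with $R_v^{\st G'}(\tp y)\ne0$.
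\end{enumerate}
The label in (a) is found by inspecting a bounded number of maps, so $\st G$ is computed in polynomial time. A map $h$ is a homomorphism $\st G'\to\st H'$ if and only if, for all $R$ and $\tp y$, the labels in (b) and (c) are below $R^{\st H}(h(\tp y))$. In that case the label in (a) is below it too, by Lemma~\ref{lem:completion} applied to the restriction of $h$. So the homomorphisms $\st G'\to\st H'$ are exactly the homomorphisms $\st G\to\st H$.
\end{proof}

\begin{remark}
The bound $k\ge\kappa(\st H)$ cannot be weakened in Lemma~\ref{lem:completion}. Let $B$ be a minimal clash with $|B|>k$, and take $B$ as the domain of $\st G'$. No set of at most $k$ members of $B$ is a clash, so we can label the dense symbols so that both projections $B\to H$ respect them. Label the sparse symbols by $0$. Both projections are then homomorphisms, and a witness of $B$ gives a tuple for which $c(R,\tp y)$ does not exist.
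\end{remark}

\subsection{From many relations to one sorted relation}

\begin{definition}[Sorted target]
A \emph{sorted target} of arity $k\ge2$ is a $(\star,\gamma_k)$-structure $\st A$ whose domain is partitioned into non-empty \emph{sorts}. Each sort $s$ has a side, $\side(s)\in\{0,1\}$, and we require that $Q^{\st A}(\tp u)=0$ whenever the sorts of $u_1$ and $u_2$ have the same side.

An input of the problem $\SMP(\st A)$ is a $(\star,\gamma_k)$-structure $\st G$ together with a sort $\tau(x)$ for each $x\in G$. The question is whether it has a \emph{solution}, that is, a homomorphism $\st G\to\st A$ that sends each $x$ into $\tau(x)$.
\end{definition}

This problem is always non-trivial, since a one-element input is positive exactly when its only label is $0$.

\begin{proposition}\label{prop:sorted}
Let $k\ge2$ and let $\st H$ be a $k$-normal target over $\sigma$ such that $\MP_\star^\sigma(\st H)$ is non-trivial. There is a sorted target $\st A$ of arity $k$ such that $\MP_\star^\sigma(\st H)$ and $\SMP(\st A)$ are P-time equivalent. If $k=2$, then $\st A$ is plain, and the reduction to $\SMP(\st A)$ produces plain inputs.
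\end{proposition}

We first construct $\st A$. A \emph{port} is a pair $(R,i)$, where $R\in\sigma$ and $i$ is a position of $R$. Let $\Port$ be the set of ports, assumed disjoint from $H$, and let $D=H\cup\Port$. The members of $\Port$ serve in $D$ as escape values. A \emph{box} of a sparse symbol $R$ of arity $r$ is a sequence $(B_1,\dots,B_r)$ of possibly empty subsets of $H$ such that $R^{\st H}$ equals $\star$ on $B_1\times\dots\times B_r$.

An element of $\st A$ is a pair consisting of a sort and a \emph{value}, according to the following table.
\[
\begin{array}{l|l|l}
\text{sort}&\text{values}&\text{side}\\\hline
\text{a \emph{hub} } z_i,\ i\in\{0,1\}&D&i\\
\text{a port } p=(R,2)\text{ with $R$ dense}&D\setminus\{p\}&1\\
\text{any other port } p&D\setminus\{p\}&0\\
\text{a sparse symbol } R&\text{the boxes of } R&1
\end{array}
\]
We distinguish three kinds of unordered pairs of sorts, and say when two elements of such sorts \emph{match}.
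\begin{enumerate}
\item[(i)] A hub, together with a hub or a port of the other side. Two elements match if they have the same value.
\item[(ii)] A sparse symbol $R$ and a port $(R,i)$. Elements with values $(B_1,\dots,B_r)$ and $d$ match if $d\in B_i\cup\Port$.
\item[(iii)] The ports $(R,1)$ and $(R,2)$ of a dense symbol $R$. Any two such elements match.
\end{enumerate}
No other elements match.

For a dense symbol $R$, an \emph{$R$-tuple} is a $k$-tuple whose $i$-th entry has sort $(R,i)$ for every $i$. We use this term both in $\st A$ and in its inputs. Let $\tp u^{\leftrightarrow}$ denote $\tp u$ with its first two entries exchanged. If $\tp u$ is an $R$-tuple whose values $a_1,\dots,a_k$ all lie in $H$, put
\[
Q^{\st A}(\tp u)=Q^{\st A}(\tp u^{\leftrightarrow})=R^{\st H}(a_1,\dots,a_k).
\]
Every remaining tuple $\tp u$ is labelled $\star$ if $u_1$ and $u_2$ match, and $0$ otherwise. The two sorts in each of (i)--(iii) have different sides, so $\st A$ is a sorted target. It is plain if $k=2$.

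Call two elements $x,y$ of an input $(\st G,\tau)$, possibly equal, \emph{adjacent} if some tuple starting with $(x,y)$ or $(y,x)$ has a label other than $0$. The definition of $\st A$ can be restated as follows.

\begin{observation}\label{obs:solution}
A map $h\colon G\to A$ that respects $\tau$ is a solution if and only if
\begin{enumerate}
\item[(S1)] the images of any two adjacent elements match, and
\item[(S2)] for every dense $R$ and every $R$-tuple $\tp x$ whose images have values $a_1,\dots,a_k\in H$, both $Q^{\st G}(\tp x)$ and $Q^{\st G}(\tp x^{\leftrightarrow})$ are below $R^{\st H}(a_1,\dots,a_k)$.
\end{enumerate}
\end{observation}

Proposition~\ref{prop:sorted} follows from the next two lemmas.

\begin{lemma}\label{lem:tosorted}
$\MP^\sigma_\star(\st H)$ reduces to $\SMP(\st A)$. If $k=2$, the inputs produced are plain.
\end{lemma}

\begin{proof}
Let $\st G$ be a $(\star,\sigma)$-structure. For each $x\in G$ and each hub or port $s$, create an element $x^s$ of sort $s$. Join $x^s$ to $x^{s'}$ whenever $\{s,s'\}$ is of kind (i). For each sparse $R$ and each tuple $\tp x$ with $R^{\st G}(\tp x)\ne0$, create an element $t_{R,\tp x}$ of sort $R$, and join it to $x_i^{(R,i)}$ for every $i$.

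A $k$-tuple whose first two entries are joined gets the label $1$. For each dense $R$ and each $\tp x\in G^k$, the $R$-tuple $\tp w=(x_1^{(R,1)},\dots,x_k^{(R,k)})$ and the tuple $\tp w^{\leftrightarrow}$ get the label $R^{\st G}(\tp x)$. All other tuples get $0$. This input is plain if $k=2$.

Let $h\colon\st G\to\st H$ be a homomorphism. Give $x^s$ the value $h(x)$, and give $t_{R,\tp x}$ the box $(\{h(x_1)\},\dots,\{h(x_r)\})$. Then (S1) and (S2) hold.

Conversely, consider a solution. For fixed $x$, the elements $x^s$ are connected by joins of kind (i), so by (S1) they have a common value $h(x)$. This value lies in $D\setminus\{p\}$ for every port $p$, hence in $H$. By (S2), $h$ respects the dense symbols. If $R$ is sparse and $R^{\st G}(\tp x)\neq0$, then the box of $t_{R,\tp x}$ satisfies $h(x_i)\in B_i$ for all $i$, by (S1). Thus $R^{\st H}(h(\tp x))=\star$, and $h$ is a homomorphism.
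\end{proof}

\begin{lemma}\label{lem:fromsorted}
If $\MP^\sigma_\star(\st H)$ is non-trivial, then $\SMP(\st A)$ reduces to it.
\end{lemma}

\begin{proof}
Let $(\st G,\tau)$ be an arbitrary input. If the sorts of two adjacent elements are not of one of the kinds (i)--(iii), then (S1) cannot hold, and we reject. Otherwise, consider the graph on the elements of hub and port sorts whose edges are the adjacent pairs of kind (i). Call a connected component of this graph \emph{full} if it contains an element of sort $p$ for every port $p$.

We define a structure $\st G^*$ whose elements are the full components.
\begin{itemize}
\item For dense $R$, let $R^{\st G^*}(X_1,\dots,X_k)$ be the join of the labels $Q^{\st G}(\tp x)$ and $Q^{\st G}(\tp x^{\leftrightarrow})$ over all $R$-tuples $\tp x\in X_1\times\dots\times X_k$. Such a tuple exists because the components are full.
\item For sparse $R$, let $R^{\st G^*}(X_1,\dots,X_r)$ be $\star$ if some element of sort $R$ has, for every $i$, a neighbour of sort $(R,i)$ in $X_i$. Let it be $0$ otherwise.
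\end{itemize}
The reduction outputs $\st G^*$, or accepts if there is no full component.

Suppose that $(\st G,\tau)$ has a solution. By (S1), all elements of a component $X$ have the same value $h(X)$, and $h(X)\in H$ if $X$ is full. By (S2), $h$ respects the dense symbols of $\st G^*$. If $R$ is sparse and $R^{\st G^*}(X_1,\dots,X_r)=\star$, then by (S1) the box of the responsible element satisfies $h(X_i)\in B_i$ for all $i$. So $h$ respects the sparse symbols as well.

Conversely, let $h\colon\st G^*\to\st H$ be a homomorphism, or the empty map if there is no full component. Give the elements of a full component $X$ the value $h(X)$. For each other component, choose a port $p$ that does not occur as a sort in it, and give all its elements the value $p$. This is possible because $p$ is a value of every hub and of every port other than $p$. Finally, for an element $t$ whose sort is a sparse symbol $R$, put
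\[
B_i=\{h(X)\mid X\text{ is full and contains a neighbour of $t$ of sort }(R,i)\}.
\]
Every tuple of $B_1\times\dots\times B_r$ is the image of a tuple labelled $\star$ in $\st G^*$. Hence $(B_1,\dots,B_r)$ is a box, and we give it to $t$.

Condition (S1) holds for pairs of kind (i) because values are constant on components. It holds for kind (ii) because a neighbour of $t$ of sort $(R,i)$ has its value in $B_i$ or in $\Port$. It is automatic for kind (iii). An $R$-tuple with all values in $H$ has all its entries in full components, so (S2) follows from the definition of $\st G^*$. We have therefore constructed a solution.
\end{proof}

\subsection{From a sorted relation to an unsorted one}

\begin{proposition}\label{prop:unsorted}
For every sorted target $\st A$ of arity $k\ge 2$, there is a $(\star,\gamma_k)$-structure $\st K$ such that $\SMP(\st A)$ and $\MP_\star^{\gamma_k}(\st K)$ are P-time equivalent. If $k=2$ and $\st A$ is plain, then $\st K$ is plain, and the reduction from $\SMP(\st A)$ sends plain inputs to plain inputs.
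\end{proposition}

Let $C$ be a set of $m\ge11$ new elements, called \emph{anchors}, among which we fix a distinct anchor $c_s$ for each sort $s$. Take a tree on $C$ formed by three paths of lengths $1$, $2$ and $m-4$ with a common end, and let $\Gamma$ be its complement. This graph has two properties.
\begin{enumerate}
\item[(A1)] Every anchor lies in a $5$-clique of $\Gamma$.
\item[(A2)] Distinct anchors have distinct neighbourhoods, and the identity is the only map $C\to C$ that preserves both adjacency and non-adjacency.
\end{enumerate}
Indeed, the tree contains a path on $m-1\ge10$ vertices, so both its colour classes have at least five vertices. This gives (A1). The three paths have different lengths, so $\Gamma$ has no non-trivial automorphism. Two anchors with the same neighbourhood could be exchanged by an automorphism, so there are none. A map as in (A2) is therefore injective, hence an automorphism, hence the identity.

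A \emph{profile} is a pair $(N,i)$ with $N\subseteq C$ and $i\in\{0,1\}$; we call $i$ its side. The profile of a sort $s$ is $(\{c_s\},\side(s))$. Let $J$ be the set of all profiles with $|N|\in\{0,2\}$. The \emph{frame} $\st F$ is the plain $\star$-graph whose vertices are the anchors, the members of $J$ and the profiles of the sorts, with the following labels $E^{\st F}$.
\begin{itemize}
\item Two anchors have label $1$ if they are adjacent in $\Gamma$, and $0$ otherwise.
\item An anchor $c$ and a profile $(N,i)$ have label $1$ if $c\in N$, and $0$ otherwise.
\item Two profiles have label $\star$ if their sides differ, and $0$ otherwise.
\end{itemize}
In a symmetric $\star$-graph, a \emph{clique} is a set of vertices any two of which have a label other than $0$. A homomorphism to $\st F$ sends a clique injectively onto a clique. A clique of $\st F$ that contains a profile has at most two profiles and at most two anchors. Therefore,
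\begin{enumerate}
\item[(A3)] a homomorphism to $\st F$ sends every vertex of a $5$-clique to an anchor.
\end{enumerate}

The domain of $\st K$ is the disjoint union $A\cup C\cup J$. Let $\pi\colon K\to F$ be the identity on $C\cup J$, and let it send each element of $A$ to the profile of its sort. Define
\[
Q^{\st K}(\tp u)=\begin{cases}Q^{\st A}(\tp u)&\text{if }\tp u\in A^k,\\ E^{\st F}(\pi(u_1),\pi(u_2))&\text{otherwise.}\end{cases}
\]
If $k=2$ and $\st A$ is plain, then $\st K$ is plain.

For a $(\star,\gamma_k)$-structure $\st G$, let $\overline{\st G}$ be the symmetric $\star$-graph on $G$ in which $(x,y)$ is labelled by the join of the labels of all tuples starting with $(x,y)$ or $(y,x)$. Since $\st A$ is a sorted target, $Q^{\st A}(\tp u)\preceq E^{\st F}(\pi(u_1),\pi(u_2))$ for all $\tp u\in A^k$. This yields the following.

\begin{observation}\label{obs:frame}
A map $h\colon G\to K$ is a homomorphism $\st G\to\st K$ if and only if $\pi\circ h$ is a homomorphism $\overline{\st G}\to\st F$ and the restriction of $h$ to $h^{-1}(A)$, if non-empty, is a homomorphism to $\st A$.
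\end{observation}

We say that a homomorphism to $\st F$ is \emph{anchored} if its image contains all of $C$.

\begin{lemma}\label{lem:frame}
Let $\st G$ be a $(\star,\gamma_k)$-structure.
\begin{enumerate}
\item In polynomial time, one can find a homomorphism $\overline{\st G}\to\st F$ if there is one, and decide whether there is one that is not anchored.
\item If some homomorphism $\overline{\st G}\to\st F$ is not anchored, then $\st G\to\st K$.
\item Let $g,g'\colon\overline{\st G}\to\st F$ be anchored homomorphisms. If $g(x)$ is the profile of a sort, then $g'(x)=g(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Call two vertices \emph{twins} if their rows in the matrix of $\overline{\st G}$ are equal, and keep one vertex from each class of twins. The resulting $\star$-graph has no twins. Its homomorphisms extend to $\overline{\st G}$ with the same image, and homomorphisms from $\overline{\st G}$ restrict to it. So we may assume that $\overline{\st G}$ has no twins.

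The row of an anchor in $\st F$ contains no $\star$. Two vertices sent to the same anchor would therefore be twins, so each anchor has at most one preimage. Try all $O(|G|^m)$ choices of the anchors used and of their preimages, and check the labels among the chosen vertices. Every other vertex must be sent to a profile. Its labels towards the chosen vertices determine a list of possible profiles, and so a list of possible sides. The only remaining condition is that $x$ and $y$ receive different sides whenever $(x,y)$ has a label other than $0$, including the case $x=y$. This is an instance of $2$-SAT.

(2) Let $g$ be a homomorphism whose image avoids the anchor $c$. Replace each image $(\{c_s\},i)$ by $(\{c_s\}\mathbin{\triangle}\{c\},i)\in J$. No side changes, and no label towards an anchor other than $c$ changes. We obtain a homomorphism $\overline{\st G}\to\st F$ with image in $C\cup J$. By Observation~\ref{obs:frame}, it is a homomorphism $\st G\to\st K$.

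(3) Since $g$ is anchored, (A1) shows that each vertex of $g^{-1}(C)$ lies in a $5$-clique of $\overline{\st G}$. By (A3), $g^{-1}(C)$ is exactly the set of vertices that lie in a $5$-clique, and the same holds for $g'^{-1}(C)$. Choose $x_c\in g^{-1}(c)$ for each anchor $c$. The map $c\mapsto g'(x_c)$ preserves adjacency and non-adjacency in $\Gamma$, so $g'(x_c)=c$ by (A2). If $g(x)$ is the profile of $s$, then $(x,x_c)$ has label $1$ for $c=c_s$ and label $0$ for all other $c$. Hence $g'(x)$ is a profile of the form $(\{c_s\},i)$, and $\st F$ contains only one such profile.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unsorted}]
Let $(\st G,\tau)$ be an input of $\SMP(\st A)$. Define $\rho$ on the disjoint union $G\cup C$ as the identity on $C$, with $\rho(x)$ the profile of $\tau(x)$ for $x\in G$. We build a structure $\st G^+$ on $G\cup C$. Tuples of $G^k$ keep their labels. A tuple $\tp x$ with $x_1\in C$ or $x_2\in C$ gets the label $E^{\st F}(\rho(x_1),\rho(x_2))$, which is $0$ or $1$. All other tuples get $0$. If $k=2$ and $\st G$ is plain, then so is $\st G^+$.

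A solution of $(\st G,\tau)$, extended by the identity on $C$, is a homomorphism $\st G^+\to\st K$. Conversely, let $h\colon\st G^+\to\st K$ be a homomorphism and let $g=\pi\circ h$. By (A1) and (A3), $g(C)\subseteq C$, and by (A2), $g$ is the identity on $C$. For $x\in G$, the vertex $g(x)$ thus has label $1$ towards exactly one anchor, namely $c_{\tau(x)}$. An anchor has at least four neighbours in $C$, and a member of $J$ has zero or two. So $g(x)$ is the profile of $\tau(x)$, and the restriction of $h$ to $G$ is a solution.

For the opposite reduction, let $\st G$ be an arbitrary $(\star,\gamma_k)$-structure, and apply Lemma~\ref{lem:frame}(1). If $\overline{\st G}\not\to\st F$, we reject, which is correct by Observation~\ref{obs:frame}. If some homomorphism $\overline{\st G}\to\st F$ is not anchored, we accept, which is correct by Lemma~\ref{lem:frame}(2).

In the remaining case, all homomorphisms $\overline{\st G}\to\st F$ are anchored, and we have found one of them, say $g$. Let $X$ be the set of those $x$ for which $g(x)$ is the profile of a sort, and let $\tau(x)$ be that sort. If $X$ is empty, then $g$ is a homomorphism to $\st K$, and we accept. Otherwise, we output $(\st G[X],\tau)$. By Observation~\ref{obs:frame}, a solution of this input, extended by $g$ outside $X$, is a homomorphism $\st G\to\st K$. Conversely, if $h\colon\st G\to\st K$ is a homomorphism, then $\pi\circ h$ is anchored, and so agrees with $g$ on $X$ by Lemma~\ref{lem:frame}(3). The restriction of $h$ to $X$ is then a solution.
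\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:unary}, we may assume that $\Pi=\MP^\sigma_\star(\st H)$; the inequality $k\ge\max\{2,\kappa(\st H)\}$ is preserved. Propositions~\ref{prop:normal}, \ref{prop:sorted} and~\ref{prop:unsorted}, applied in this order, give $\st K$ such that $\Pi$ is P-time equivalent to $\MP_\star^{\gamma_k}(\st K)$. The signature $\gamma_k$ has no unary symbol, so Lemma~\ref{lem:hadamard} completes the proof of (1).

Let $k=2$. Then $\st K$ is plain, and the composed reduction from $\Pi$, followed by Lemma~\ref{lem:hadamard}, produces plain $01$-structures, that is, simple graphs. So $\Pi$ reduces to the $\M$-partition problem on graphs. This is a restriction of the problem on digraphs. As the diagonal of $\M$ is zero, the latter is a restriction of $\MP^{\gamma_2}(\st K)$, which reduces to $\Pi$. This proves (2).
\end{proof}

\begin{remark}
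Fix $\sigma$ and $k$, with $k$ at least the maximum arity of $\sigma$. Then no sparse symbols, and hence no boxes, occur in the construction. In this case $|K|=O(|H|)$, and $\st K$ is computed from $\st H$ in polynomial time.
\end{remark}

\section{Consequences for Dichotomies}\label{sec:dichotomy}

\begin{corollary}\label{cor:arity}
Let $\sigma$ and $\sigma'$ have the same maximum arity $r\ge2$. Every non-trivial problem of $\MP^\sigma$ is P-time equivalent to a problem of $\MP^{\sigma'}$. In particular, $\MP^\sigma$ has a dichotomy if and only if $\MP^{\sigma'}$ has one.
\end{corollary}

\begin{proof}
By Observation~\ref{obs:kappa}, Theorem~\ref{thm:main} applies with $k=r$. Interpret one $r$-ary symbol of $\sigma'$ as $Q^{\st K}$, and let all other symbols be constantly $\star$. These other symbols impose nothing, so the resulting problem is equivalent to $\MP^{\gamma_r}(\st K)$. Trivial problems are in P and do not affect the dichotomy.
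\end{proof}

We now return to $\M$-partitions in the original sense, where loops carry no label.

\begin{theorem}\label{thm:graphs}
If one of the following classes has a dichotomy, then all of them do:
\begin{enumerate}
\item[(a)] $\M$-partition problems on graphs, for symmetric $\M$ with zero diagonal;
\item[(b)] $\M$-partition problems on graphs, for symmetric $\M$;
\item[(c)] $\M$-partition problems on digraphs;
\item[(d)] the class $\MP$;
\item[(e)] the problems $\MP^\sigma(\st H)$ with $\sigma$ arbitrary and $\kappa(\st H)\le2$.
\end{enumerate}
In that case, the list versions of \textup{(b)} and \textup{(c)} also have a dichotomy when restricted to matrices whose diagonal does not contain all three of $0$, $1$ and $\star$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, every non-trivial problem in (e) is equivalent to a problem in each of (a)--(d). So a dichotomy for any of these classes gives one for (e). Assume now that (e) has a dichotomy. Since (d) is contained in (e), and (a) in (b), it remains to consider a problem $\Pi$ from (b) or (c), or one of the stated list versions. Let $\M$ be its matrix, of size $m\times m$. Without lists, a $\star$ on the diagonal makes $\Pi$ trivial. So in all cases we may assume that some label is missing from the diagonal.

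Let $\st H$ have domain $[m]$ and a binary symbol $E$ interpreted by $\M$. In the list case, add for each $a\in[m]$ a unary symbol $U_a$ with value $0$ on $a$ and $\star$ elsewhere. An input label $U_a(x)=1$ then says that $a$ is not in the list of $x$. The problem $\Pi'=\MP^\sigma(\st H)$ belongs to (e).

Suppose first that $\Pi'$ is NP-complete. We reduce it to $\Pi$ by taking twins, as in~\cite[Example~1]{BK}. Let $\st G$ be an input of $\Pi'$. If $\Pi$ is a problem on graphs, first replace $E^{\st G}(x,y)$ and $E^{\st G}(y,x)$ by their join and apply Lemma~\ref{lem:hadamard}. As $\M$ is symmetric, this gives an equivalent symmetric $01$-input, which we again call $\st G$. Replace every element by $m+1$ copies with its list. Put an arc from a copy of $x$ to a different vertex that is a copy of $y$ exactly when $E^{\st G}(x,y)=1$; here $x=y$ is allowed. A homomorphism $\st G\to\st H$ gives an $\M$-partition. Conversely, given an $\M$-partition, sending each $x$ to a part that contains two of its copies defines a homomorphism. Thus $\Pi$ is NP-complete.

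Suppose now that $\Pi'$ is in P. An input of $\Pi$ is positive if and only if some labelling of its loops by $0$ and $1$ turns it into a positive input of $\Pi'$. If the diagonal has no $1$, it suffices to label all loops $0$. If it has no $0$, it suffices to label all loops $1$.

If the diagonal has no $\star$, we use the sparse--dense argument of~\cite{FHKM}. Call a partition $(X,Y)$ of the $n$ vertices \emph{good} if, in the underlying undirected graph, $X$ contains no clique of size $m+1$ and $Y$ contains no independent set of size $m+1$. By Ramsey's theorem, a set with both properties has size at most a constant $c=c(m)$. Two good partitions therefore differ on at most $2c$ vertices, and there are $O(n^{2c})$ of them. Restrictions of good partitions are good, so we can list them all in polynomial time by adding the vertices one at a time. Every $\M$-partition gives a good partition, in which $X$ is the union of the parts with diagonal entry $0$. It thus suffices to try, for each good partition, the labelling with $0$ on the loops of $X$ and $1$ on those of $Y$. So $\Pi$ is in P.
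\end{proof}

\section{Conclusion}

Every non-trivial Matrix Partition Problem with target $\st H$ is equivalent to a problem over one relation of arity $\max\{2,\kappa(\st H)\}$. For signatures of maximum arity at least two, the number of symbols is therefore irrelevant to the dichotomy question. At arity two, orientations and labelled loops are irrelevant as well.

The dichotomy itself remains open, and so does the question of~\cite{BK} for targets of clash number at least three. By Corollary~\ref{cor:arity}, the latter now amounts to comparing the classes $\MP^{\gamma_2},\MP^{\gamma_3},\dots$ with one another. Our results neither confirm nor refute the expectation, expressed in~\cite{BK}, that relational structures give a richer class than directed graphs. They show that any difference must come from minimal clashes of size at least three. We also leave open whether the last statement of Theorem~\ref{thm:graphs} extends to list problems whose diagonal contains all of $0$, $1$ and $\star$.

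\end{document}
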